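# Distributed Sparse Linear Regression over Quantum Links: The Sharp Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When samples from a sparse linear model in dimension $d$ are spread over many machines, voting lets a fusion center find the support from short messages, at signal strengths where no machine could find it alone. We determine how far this can be pushed when the links carry qubits. Suppose there are $M$ machines, each of which is called $R$ times and sends $q$ qubits in all. For sparsity $d^{o(1)}$ and every well-conditioned Gaussian design with a sparse precision matrix, we prove that the recovery threshold, including its constant, is the Ingster–Donoho–Jin boundary for detecting $M$ signals among $d/(Rq)$ Gaussian coordinates. It is attained by a new scheme in which votes add up as amplitudes. The converse allows arbitrary entanglement, adaptive scheduling and unlimited communication from the center. With $\sqrt d$ machines and polylogarithmic sparsity, polylogarithmically many qubits per machine suffice at every fixed signal-to-noise ratio, whereas at small ratios every classical scheme needs polynomially many bits. Up to logarithmic factors, the same equivalence between recovery and detection holds for general distributions.

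**Keywords:** support recovery, communication constraints, quantum communication, higher criticism, debiased lasso.

## 1. Introduction

In a large network, the accuracy of a statistical procedure is often limited by its links more than by its data. A basic example is the sparse linear model

$$y=X^\top\theta^*+w,\qquad X\sim N(0,\Sigma),\quad w\sim N(0,\sigma^2), \tag{1}$$

where $\theta^*\in\mathbb R^d$ has a support $\mathcal S$ of size at most $K$. Each of $M$ machines holds $n$ independent samples from (1), and a fusion center wishes to find $\mathcal S$.

Let $\Omega=\Sigma^{-1}$. The coefficients whose signal-to-noise ratio (SNR) is at least $r$ form the set

$$\mathcal S_r=\Big\{i:\ |\theta_i^*|\ge\sigma\sqrt{2r\,\Omega_{ii}(\ln d)/n}\Big\}.$$

We say that an estimate $\hat{\mathcal S}$ *succeeds* if $\mathcal S_r\subseteq\hat{\mathcal S}\subseteq\mathcal S$. Under the usual minimum signal condition $\mathcal S_r=\mathcal S$, this is exact support recovery. The interesting range is $r<1$, where a single machine fails.

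Fonseca and Nadler (2023) showed that voting works in this range with communication sublinear in $d$. With $M=d^\beta$ machines and about $d^\gamma$ bits per machine, their guarantee has the form

$$\beta>\big(\sqrt{1-\gamma}-\sqrt r\big)^2, \tag{2}$$

up to a bias term and a more conservative normalization of $r$. Following Acharya et al. (2019), they point to the exact relation between SNR, number of machines and communication as an open problem.

We find this relation for links that can carry quantum messages. The data and the output remain classical. Suppose each machine is called $d^\eta$ times and sends $d^\gamma$ qubits, and put $\alpha=1-\gamma-\eta$. Theorem 1 states that recovery is possible if $\beta>\beta^*(r,\alpha)$ and impossible if $\beta<\beta^*(r,\alpha)$, where

$$\beta^*(r,\alpha)=\begin{cases}\alpha/2-r, & 0<r\le\alpha/4,\\[2pt] (\sqrt\alpha-\sqrt r)_+^2, & r\ge\alpha/4.\end{cases} \tag{3}$$

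This curve is known from a problem that involves no communication. It is the boundary for detecting $d^\beta$ means of size $\sqrt{2r\ln d}$ among $d^\alpha$ standard Gaussian observations (Ingster, 1997; Donoho and Jin, 2004).

The answer differs from the square-root saving that quantum search would suggest. The least total communication is $d^{1/2-r+o(1)}$ qubits for $r\le1/4$. For $1/4\le r<1$ it is $d^{(1-\sqrt r)^2+o(1)}$, which classical voting already achieves.

Section 2 reviews related work and Section 3 defines the model. Section 4 presents our scheme, *coherent voting*. Section 5 states the sharp threshold and the two non-asymptotic theorems behind it, and Section 6 discusses their scope. All proofs are in the Appendix.

**Notations.** We write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. The $i$-th row of $\Omega$, as a column vector, is $\Omega_i$. For matrices, $\|\cdot\|$ is the operator norm and $^*$ is the adjoint. For discrete laws, $h^2(\pi,\pi')=1-\sum_\omega\sqrt{\pi(\omega)\pi'(\omega)}$, so their total variation distance is at most $\sqrt{2h^2}$. Limits are taken as $d\to\infty$.

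## 2. Review of previous works

Amiraz et al. (2022) analyzed voting for sparse normal means and asked whether its tradeoff between SNR and communication is optimal. Fonseca and Nadler (2023) carried voting over to regression, and Chang et al. (2026) developed a signed version for quantile regression. Classical lower bounds for sparse estimation were proved by Braverman et al. (2016), using an inequality of Jayram (2009). That argument relies on the product structure of a classical transcript, which quantum schemes lack.

Quantum communication for regression was studied by Montanaro and Shao (2022) and Tang et al. (2022), and for other learning tasks by Gilboa et al. (2023). These works compute or sample from a function of given data, and do not address statistical recovery thresholds.

Our techniques are closest to work on set disjointness. Buhrman et al. (1998) ran Grover's (1996) search across a network by passing an index register between the parties, and we use their device. For $R$ rounds, Jain et al. (2003) proved a lower bound of order $d/R^2$, by imitating a change in one party's input with an operator local to that party. Braverman et al. (2018) obtained $d/R$ up to logarithms, using the information cost of Touchette (2015). Yao and Zhou (2026) recently removed the logarithms by a variational method.

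Our converse also uses local operators and conditional mutual information. We select the operators by Kosaki's (1986) variational formula, with a stability estimate in the spirit of Carlen and Vershynina (2020). This step may overlap with the method of Yao and Zhou, and we claim no novelty for its two-party content. The statistical problem needs more: the inputs are independent under the null, the parties are many and adaptively scheduled, and each party must be charged according to how informative it is. Lemma 2 supplies such an inequality with no loss in the number of parties.

## 3. Background on quantum schemes and the debiased lasso

### 3.1 Quantum schemes

A register is a finite-dimensional Hilbert space, and a register of $\nu$ qubits has dimension $2^\nu$. For a vector $\psi$ on registers $\mathsf{AB}$, not necessarily of unit norm, let $\psi_{\mathsf B}=\operatorname{tr}_{\mathsf A}\psi\psi^*$. For positive semidefinite $\varrho,\varrho'$ with the range of $\varrho$ inside that of $\varrho'$, let

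$$\mathrm{KL}(\varrho\|\varrho')=\operatorname{tr}\varrho(\ln\varrho-\ln\varrho')-\operatorname{tr}\varrho+\operatorname{tr}\varrho'.$$

We use three standard facts about normalized states (Wilde, 2017, Chapter 11).

- **(Q1)** KL does not increase when a register is discarded.
- **(Q2)** Suppose a classical bit $\mathsf Z$ equals $z$ with probability $s_z$, and $\mathsf B$ is then in state $\varrho^z$. Then $\mathrm I(\mathsf Z;\mathsf B)=\sum_zs_z\mathrm{KL}(\varrho^z\|s_0\varrho^0+s_1\varrho^1)$.
- **(Q3)** The quantity $\mathrm I(\mathsf Z;\mathsf C|\mathsf B)=\mathrm I(\mathsf Z;\mathsf{CB})-\mathrm I(\mathsf Z;\mathsf B)$ obeys the chain rule in $\mathsf Z$ and is at most $2\ln\dim\mathsf C$.

**Definition 1.** In a *scheme*, the parties start with an arbitrary shared state that is independent of the data. The center repeats the following step a bounded number of times. It performs a measurement with finitely many outcomes. Based on all outcomes so far, it either stops and reports $\hat{\mathcal S}$, or *calls* a machine of its choice. In a call, the center sends a register of any size. The machine applies a quantum operation that depends on its data, and returns the requested number of qubits, at least one.

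Let $R_m$ be the number of calls to machine $m$, and $q_m$ the total number of qubits it returns. An *$(M,R,q)$-scheme* has $M$ machines and always satisfies

$$\sum_mR_m\le MR,\qquad \sum_mq_m\le Mq.$$

It is *balanced* if it uses no shared state, its order of calls is fixed, and every machine is called at most $R$ times and sends and receives at most $q$ qubits.

Classical interactive schemes are a special case. Our lower bounds hold for all $(M,R,q)$-schemes, and our constructions are balanced. The lower bounds concern average success probabilities, so in proving them we may fix any auxiliary randomness.

### 3.2 Local statistics

Each machine sets aside $n_1=\lceil n^{3/4}(K^2\ln d)^{1/4}\rceil$ pilot samples. From them it computes a lasso estimate $\tilde\theta$ and a nodewise lasso estimate $\hat\Omega$, with the standard regularization levels. Let $\varepsilon=\sqrt{K\ln d/n_1}$. Under the assumptions of Section 5 and for large $d$, with probability at least $0.9$,

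$$\|\tilde\theta-\theta^*\|_2\le C\sigma\varepsilon,\qquad\max_i\|\hat\Omega_i-\Omega_i\|_2\le C\varepsilon, \tag{4}$$

where $C$ depends only on the eigenvalue bounds for $\Sigma$. See Wainwright (2019, Theorems 7.13 and 7.16) and van de Geer et al. (2014, Theorem 2.4).

From the other $n_2=n-n_1$ samples $(\mathbf X,Y)$, the machine computes

$$\xi_i=\frac{\sqrt{n_2}}{\sigma\hat\Omega_{ii}^{1/2}}\Big(\tilde\theta_i+\frac1{n_2}\hat\Omega_i^\top\mathbf X^\top(Y-\mathbf X\tilde\theta)\Big),\qquad i\in[d]. \tag{5}$$

## 4. Distributed sparse regression by coherent voting

Machine $m$ forms a short *list* and a longer *approval set*,

$$\mathcal L^m=\{i:|\xi_i^m|>\sqrt{2\alpha_0\ln d}\},\qquad\mathcal A^m=\{i:|\xi^m_i|>\tfrac12\sqrt{2r\ln d}\}, \tag{6}$$

where $\alpha_0=\min(\alpha,4r)$. The approval sets of a few machines suffice to check any proposed index. The difficulty is to find an index worth checking, since a support index may appear in only a small fraction of the lists.

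Split $[d]$ into $B$ blocks of size at most $\lceil d/B\rceil$. Let $\mathcal L^m_b$ be the part of $\mathcal L^m$ in block $b$, replaced by the empty set if it has more than $L$ elements. For each block, the center keeps a register with orthonormal basis $|0\rangle,|1\rangle,\dots,|d\rangle,|\bot\rangle$. Two operations act on these $B$ registers.

**Reflection $W_m$.** Given an amplitude $0<a\le(2L)^{-1/2}$, machine $m$ applies $I-2ww^\top$ to register $b$, where

$$w=\frac1{\sqrt2}|0\rangle+a\sum_{i\in\mathcal L_b^m}|i\rangle+\sqrt{\tfrac12-a^2|\mathcal L^m_b|}\;|\bot\rangle .$$

All $B$ registers travel together, so this takes one call.

**Check $O_m$.** Let $\ell=\lceil18\ln(d^2M)\rceil$. The committee of machine $m$ consists of machines $m+1,\dots,m+\ell$ modulo $M$. It *approves* $i$ if more than half of its members have $i$ in their approval sets. Given a set $H\subseteq[d]$ known to the center, $O_m$ changes the sign of $|i\rangle$ whenever $i\in H$ and this committee approves $i$.

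To implement $O_m$, the center attaches a counter to each register and sends them to each member $m'$ in turn, who adds $\mathbf 1\{i\in\mathcal A^{m'}\}$. The center applies the sign, and a second pass resets the counters. This takes $2\ell$ calls.

**Algorithm 1: Coherent voting**

*Input:* sets $\mathcal L^m,\mathcal A^m$ at the machines, and integers $K,B,T,L$.

Start with $\hat{\mathcal S}=\emptyset$ and repeat the following $\lceil2048K\ln d\rceil$ times.

1. Draw $H$ by including each index independently with probability $1/(2K)$.
2. For each $a=2^{-k}(2L)^{-1/2}$ with $k=0,\dots,\lceil\log_2(8MT)\rceil$:
   - Prepare all $B$ registers in state $|0\rangle$.
   - Make $T$ sweeps over $m=1,\dots,M$, applying $O_mW_mO_mW_m$ at each step.
   - Measure the registers. Add to $\hat{\mathcal S}$ every outcome $i\in[d]$ that the committee of machine 1 approves.

*Output:* $\hat{\mathcal S}$.

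**Remark 4.1.** Suppose $H$ contains exactly one support index $j$, as in the isolation technique of Valiant and Vazirani (1986). If $j$ is absent from the list of machine $m$, the two reflections cancel exactly, so false candidates leave no trace. If $j$ is present, the step moves an amplitude of order $a$ to $|j\rangle$. Its sign is the same for every machine, although the rest of their lists differ. Thus about $\sqrt L$ such steps reveal $j$, and no list is ever transmitted.

## 5. Theoretical results

The following assumptions are of the same type as those of Fonseca and Nadler (2023). The quantities $\sigma,r,K,C_{\min},C_{\max}$ are known.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$.

**Assumption 2.** The vector $\theta^*$ and each row of $\Omega$ have at most $K=d^{o(1)}$ nonzero entries.

**Assumption 3.** The local sample size satisfies $n/(K^2\ln d)\to\infty$.

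**Theorem 1.** *Let Assumptions 1–3 hold. Fix $r,\beta>0$ and $0\le\eta\le\gamma$ with $\alpha=1-\gamma-\eta>0$. Let $M=\lceil d^\beta\rceil$ and let $\beta^*$ be given by (3).*

*(a) If $\beta>\beta^*(r,\alpha)$, there is a balanced $(M,R,q)$-scheme with $R=O(Kd^\eta\ln^3d)$ and $q=O(Kd^\gamma\ln^4d)$ such that, for all large $d$ and all admissible $\Sigma$ and $\theta^*$,*
$$\Pr(\mathcal S_r\subseteq\hat{\mathcal S}\subseteq\mathcal S)\ge1-3/d.$$
*The scheme does not know $\Sigma$.*

*(b) If $\beta<\beta^*(r,\alpha)$, then for every admissible $\Sigma$ and every $(M,d^{\eta+o(1)},d^{\gamma+o(1)})$-scheme, even one that knows $\Sigma$,*
$$\inf_{\|\theta^*\|_0\le K}\Pr(\mathcal S_r\subseteq\hat{\mathcal S}\subseteq\mathcal S)\to0.$$
*For diagonal $\Sigma$, this holds with the infimum restricted to vectors with $\mathcal S_r=\mathcal S$.*

In terms of the SNR, the threshold is $r=(\sqrt\alpha-\sqrt\beta)^2$ for $\beta\le\alpha/4$, and $r=(\alpha/2-\beta)_+$ for $\beta\ge\alpha/4$. Every call costs a qubit, so unrestricted interaction is the case $\eta=\gamma$.

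### 5.1 Communication cost

When only the total traffic into the center is limited, Theorem 1 gives the following.

**Corollary 1.** *Let Assumptions 1–3 hold, fix $0<r<1$, and allow any number of machines. The least total number of qubits needed for success with probability at least $1/2$, for all $\theta^*$, is*

$$d^{\,1/2-r+o(1)}\quad\text{if }r\le\tfrac14,\qquad\qquad d^{\,(1-\sqrt r)^2+o(1)}\quad\text{if }r\ge\tfrac14 .$$

### 5.2 Recovery and detection for general distributions

Theorem 1 follows from two results that do not assume Gaussian data. The first is a guarantee for Algorithm 1.

**Theorem 2.** *Let $d\ge100$ and $\mathcal S_0\subseteq\mathcal S\subseteq[d]$ with $|\mathcal S|\le K$. Suppose the pairs $(\mathcal L^m,\mathcal A^m)$ are independent across machines, and that for every $m$:*

- *(V1) $\Pr(i\in\mathcal A^m)\ge2/3$ for $i\in\mathcal S_0$, and $\Pr(i\in\mathcal A^m)\le1/3$ for $i\notin\mathcal S$.*
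- *(V2) For each $j\in\mathcal S_0$ there is an event $\mathcal G_j\subseteq\{j\in\mathcal L^m\}$ of probability at least $p_1$, such that $\Pr(i\in\mathcal L^m\mid\mathcal G_j)\le p_0$ for all but at most $2K$ indices $i$.*

*Let $B\le d$ and $T$ be positive integers, and let $L=\lceil4K+4dp_0/B\rceil$. If*

$$Mp_1\ge\max\Big\{80\ln d,\ \sqrt{K+dp_0/(BT^2)}\Big\}, \tag{7}$$

*then Algorithm 1 returns $\mathcal S_0\subseteq\hat{\mathcal S}\subseteq\mathcal S$ with probability at least $1-3/d$. Each machine is called $O(KT\ln^3(dMT))$ times and exchanges $O(KBT\ln^4(dMT))$ qubits.*

For the converse, consider the *planted coordinate model*. An index $J$ is uniform on $[d]$, and machine $m$ observes $Z_1^m,\dots,Z_d^m$. Given $J$, all observations are independent, with law $P_0$ for $i\ne J$ and law $P_1^m\ll P_0$ for $i=J$. Define

$$\Lambda(P_0,P_1;D)=\sup_E\frac{P_1(E)}{\sqrt{1+DP_0(E)}}, \tag{8}$$

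where the supremum is over events.

**Theorem 3.** *In the planted coordinate model, let $D=d/(Rq)\ge1$ and $\Lambda=\max_m\Lambda(P_0,P_1^m;D)$. Every $(M,R,q)$-scheme satisfies*

$$\Pr\big(J\in\hat{\mathcal S},\ |\hat{\mathcal S}|\le K\big)\le\frac Kd+8\big[M\Lambda\,(2+\ln D)\big]^{1/3}.$$

The two theorems match up to logarithms.

**Corollary 2.** *Suppose $P_1^m=P_1$ for all $m$, and some test between $P_0$ and $P_1$ has both error probabilities at most $1/3$. Let $R\le q$ be positive integers with $Rq\le d$, and let $\Lambda=\Lambda(P_0,P_1;d/(Rq))$.*

*(a) If $M\Lambda\ge160\ln d$, a balanced scheme finds $J$ with probability tending to one, with budgets that exceed $R$ and $q$ by a factor $O(\ln^4(dM))$.*

*(b) If $M\Lambda\ln d\to0$, every $(M,R,q)$-scheme finds $J$ with probability tending to zero.*

This explains the detection boundary in (3). Suppose a single observer sees $D$ coordinates, of which $M$ follow $P_1$. These put about $MP_1(E)$ observations in a rare set $E$, while the null count fluctuates by about $\sqrt{DP_0(E)}$. So $M\Lambda$ is the signal-to-noise ratio of the counts on which higher criticism is based.

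### 5.3 Comparison to classical schemes

With the statistics (5), a classical scheme attains (2). Use $\alpha_0=1-\gamma$ in (6), have each machine send its trimmed list, and let its committee check the entries. The next statement certifies that our gains over (2) are due to the quantum links. It is a routine consequence of Jayram's inequality and the proof of Theorem 3, and is included only for comparison.

**Proposition 1.** *Fix $0\le\gamma<1$. If $\beta<(\sqrt{1-\gamma}-\sqrt r)_+^2$, the conclusion of Theorem 1(b) holds for all classical schemes with $q=d^{\gamma+o(1)}$, with shared randomness and any number of calls.*

For example, let $r=0.01$, $M=\lceil\sqrt d\rceil$ and $K$ be fixed. Coherent voting succeeds with $O(\ln^4d)$ qubits per machine, while no classical scheme succeeds with $d^{1/3}$ bits per machine. In contrast, if $\eta=0$ and $r\ge(1-\gamma)/4$, the curves (2) and (3) coincide. In that range the voting tradeoff cannot be improved by qubits or entanglement.

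## 6. Summary and Discussion

We determined the exact tradeoff among SNR, number of machines, number of calls and number of qubits in distributed sparse regression. It follows from a general principle: up to logarithmic factors, $M$ machines can locate one signal among $d$ coordinates when one observer can detect $M$ signals among $d/(Rq)$ coordinates, and not otherwise.

The results have three main limits. First, the sparsity is $d^{o(1)}$, and we do not know the threshold for polynomial $K$. Second, for non-diagonal $\Sigma$ the hard vectors in Theorem 1(b) may have some coefficients below level $r$, so a promise that $\mathcal S_r=\mathcal S$ could make those designs easier. Third, links are noiseless, every reply costs a qubit, and the center chooses whom to call classically. Networks that route a message to a superposition of machines are not covered.

## Appendix A. Auxiliary Lemmas

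### A.1 A distributed data processing inequality

Let $\psi,\phi$ be vectors on $\mathsf{AB}$. A *family* $\mathbf F=(F_\lambda)_{\lambda>0}$ on $\mathsf A$ is a bounded continuous function whose values are operators on $\mathsf A$. Put

$$\mathcal E_\lambda(F)=\|F\psi-\phi\|^2+\lambda\|F^*\phi-\psi\|^2 .$$

The *energy* and the *average* of the family are

$$\mathcal E(\mathbf F)=\int_0^\infty\frac{\mathcal E_\lambda(F_\lambda)}{\lambda(1+\lambda)^2}\,d\lambda,\qquad\bar F=\frac8\pi\int_0^\infty\frac{\sqrt\lambda\,F_\lambda}{(1+\lambda)^3}\,d\lambda .$$

**Lemma 1.** *Suppose the range of $\phi_{\mathsf B}$ lies in that of $\psi_{\mathsf B}$. There is a family $\mathbf F^\circ$ on $\mathsf A$, called optimal, with $\mathcal E(\mathbf F^\circ)=\mathrm{KL}(\phi_{\mathsf B}\|\psi_{\mathsf B})$ and $\|\bar F^\circ\|\le1$, such that every family $\mathbf F$ on $\mathsf A$ satisfies*

$$\|(\bar F-\bar F^\circ)\psi\|^2\le\tfrac94\big(\mathcal E(\mathbf F)-\mathcal E(\mathbf F^\circ)\big). \tag{9}$$

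**Lemma 2.** *Suppose machine $m$ holds bits $z_1^m,\dots,z_d^m$. Under $\Pr_0$ all bits are independent, and $z_i^m=1$ with probability $p_m>0$. Under $\Pr_j$ the same holds, except that $z_j^m=1$ for every $m$. For any scheme, let $\pi_0,\pi_j$ be the corresponding laws of the center's sequence of outcomes, and let $\bar{\mathbb E}=d^{-1}\sum_{j=1}^d\mathbb E_j$. Then*

$$\frac1d\sum_{j=1}^dh^2(\pi_0,\pi_j)\le4\sum_{m=1}^M\sqrt{\frac{\bar{\mathbb E}[R_m]\,\mathbb E_0[q_m]}{d\,p_m}} .$$

### A.2 Addition of amplitudes

**Lemma 3.** *Let $w_1,\dots,w_N$ be real unit vectors with $\langle0|w_t\rangle=1/\sqrt2$ and $\langle j|w_t\rangle=a$, where $1/16\le Na\le1/8$. Let $O=I-2|j\rangle\langle j|$, $W_t=I-2w_tw_t^\top$ and $G_t=OW_tOW_t$. Then $|\langle j|G_N\cdots G_1|0\rangle|\ge1/16$.*

### A.3 Properties of the local statistics

**Lemma 4.** *Let Assumptions 1–3 hold and let $d$ be large. Condition on the pilot samples and on the residual $Y-\mathbf X\tilde\theta$. On an event $\mathcal G$ that they determine, of probability at least $0.8$, the vector $\xi$ is Gaussian with*

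$$\mathbb E\,\xi_i=(1+o(1))\frac{\sqrt n\,\theta_i^*}{\sigma\sqrt{\Omega_{ii}}}+o(\sqrt{\ln d}),\qquad\operatorname{Cov}(\xi_i,\xi_k)=\frac{\Omega_{ik}}{\sqrt{\Omega_{ii}\Omega_{kk}}}+o(1).$$

*The error terms are uniform over $\mathcal G$, $i$, $k$, $\theta^*$ and $\Sigma$.*

## Appendix B. Proofs of Theoretical Results

**Proof of Theorem 2.** By (7), $M\ge80\ln d$, which for $d\ge100$ gives $M\ge\ell$. By (V1) and Hoeffding's inequality, a given committee rejects a given $i\in\mathcal S_0$, or approves a given $i\notin\mathcal S$, with probability at most $e^{-\ell/18}\le1/(d^2M)$. So with probability at least $1-1/d$, no committee makes such an error.

Fix $j\in\mathcal S_0$, lying in block $b$. Given $\mathcal G_j$, the expected number of elements of $\mathcal L^m$ in this block is at most $2K+2dp_0/B\le L/2$. Markov's inequality gives $\Pr(j\in\mathcal L_b^m)\ge p_1/2$. Let $V_j$ count the machines with $j\in\mathcal L_b^m$. By Chernoff's bound, $V_j\ge Mp_1/4$ except with probability $e^{-Mp_1/16}\le d^{-5}$.

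Fix data for which all these events hold. The final check then ensures $\hat{\mathcal S}\subseteq\mathcal S$. By (7),

$$2L\le10K+8dp_0/B\le16T^2(Mp_1)^2\le(16TV_j)^2 .$$

Hence the largest amplitude tried satisfies $aTV_j\ge1/16$, and the smallest satisfies $aTV_j\le1/8$. One of the amplitudes therefore has $aTV_j\in[1/16,1/8]$.

In each repetition, $H\cap\mathcal S=\{j\}$ with probability at least $1/(4K)$. In that case every $O_m$ acts on register $b$ as $O=I-2|j\rangle\langle j|$. If $j\notin\mathcal L^m_b$, then $O$ commutes with $W_m$ on this register, and the step is the identity. Lemma 3 applies to the other $TV_j$ steps, so at the right amplitude the outcome is $j$ with probability at least $1/256$.

Thus $j$ is missed in all repetitions with probability at most $(1-1/(1024K))^{2048K\ln d}\le d^{-2}$. The total failure probability is at most $1/d+|\mathcal S_0|(d^{-5}+d^{-2})\le3/d$.

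Finally, each machine sits on $\ell$ committees. It is therefore called $2+4\ell$ times per sweep, and at most once more after each measurement. Each call carries $O(B\ln(d\ell))$ qubits. Multiplying by the numbers of sweeps, amplitudes and repetitions gives the stated costs. ∎

**Proof of Theorem 3.** *Step 1: reduction to bits.* Let $f_m=dP_1^m/dP_0$ and $p_m(u)=P_0(f_m>u)$. The function $p_m(\cdot)$ is a probability density on $(0,\infty)$, and

$$P_1^m=\int_0^\infty P_0(\,\cdot\mid f_m>u)\,p_m(u)\,du .$$

So we may first draw independent $U_m$ with these densities, and then draw $Z_J^m$ from $P_0(\cdot\mid f_m>U_m)$. We also consider the null model, in which all observations follow $P_0$ and are independent of $U=(U_m)$.

Given $U$, the bits $z_i^m=\mathbf 1\{f_m(Z_i^m)>U_m\}$ are distributed as in Lemma 2, with $p_m=p_m(U_m)$. The conditional law of the observations given the bits is the same under all hypotheses. A machine can therefore generate its observations from its bits and auxiliary randomness.

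*Step 2: the weight of a machine.* Let $v_m=(Dp_m)^{-1/2}$. We claim that

$$\mathbb E\min(1,v_m)=\int_0^\infty\min\Big\{p_m(u),\sqrt{p_m(u)/D}\Big\}\,du\le\tau:=\sqrt2\,\Lambda\,(2+\ln D). \tag{10}$$

Split the integral into three ranges.

- For $u\le1$, the integrand is at most $D^{-1/2}\le\sqrt2\Lambda$, by taking the whole space in (8).
- For $1<u\le D$, we have $u\,p_m(u)\le P_1^m(f_m>u)\le\Lambda\sqrt{1+Dp_m(u)}$. The integrand is at most $\sqrt2\,p_m(u)/\sqrt{1+Dp_m(u)}\le\sqrt2\Lambda/u$.
- The integral over $u>D$ is at most $P_1^m(f_m>D)$. This is at most $\sqrt2\Lambda$, because $P_0(f_m>D)\le1/D$.

This proves (10). If $M\tau>1$ the theorem is trivial, so assume $\kappa:=(M\tau)^{2/3}\le1$.

*Step 3: stopping the scheme.* Given $U$, modify the scheme so that it aborts just before any call that would make $\sum_mv_mR_m>\kappa R$ or $\sum_mv_mq_m>\kappa q$. For every value of the auxiliary randomness, Lemma 2 and the Cauchy–Schwarz inequality give, for the modified scheme,

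$$\frac1d\sum_jh^2(\pi_0,\pi_j)\le4\sqrt{\frac Dd}\,\Big(\bar{\mathbb E}\sum_mv_mR_m\Big)^{1/2}\Big(\mathbb E_0\sum_mv_mq_m\Big)^{1/2}\le4\kappa .$$

The average total variation distance between $\pi_0$ and $\pi_j$ is thus at most $\sqrt{8\kappa}$.

Under the null, the run of the original scheme is independent of $U$. Condition on that run, and use $\min(1,vx)\le(1+x)\min(1,v)$ together with (10):

$$\Pr\Big(\sum_mv_mR_m>\kappa R\Big)\le\sum_m\mathbb E\min\Big(1,\frac{v_mR_m}{\kappa R}\Big)\le\tau\sum_m\Big(1+\frac{R_m}{\kappa R}\Big)\le\frac{2M\tau}\kappa . \tag{11}$$

The same bound holds for the qubit counts. So the null probability of aborting is at most $4M\tau/\kappa$.

If the original scheme outputs a set of size at most $K$ that contains $j$, then the modified scheme either does so too or aborts. Under the null, the probability of such an output, averaged over $j$, is at most $K/d$. The probability in the theorem is therefore at most

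$$\frac Kd+\frac{4M\tau}\kappa+\sqrt{8\kappa}=\frac Kd+(4+\sqrt8)(M\tau)^{1/3}.$$

Since $(4+\sqrt8)\,2^{1/6}<8$, the theorem follows. ∎

**Proof of Theorem 1(a).** We apply Theorem 2 to the sets (6), with $\mathcal S_0=\mathcal S_r$. By Lemma 4, both error probabilities in (V1) are at most $0.2+o(1)$, so (V1) holds.

Fix a small $\delta>0$ and put $x=(\sqrt{\alpha_0}-\sqrt r)_++\delta$. For $j\in\mathcal S_r$, let $\zeta_j$ be $\xi_j$ centered and standardized under the conditioning of Lemma 4, and multiplied by the sign of $\theta_j^*$. Define

$$\mathcal G_j=\mathcal G\cap\big\{0\le\zeta_j-x\sqrt{2\ln d}\le1\big\}.$$

This event has probability at least $p_1=d^{-x^2-o(1)}$. On it, $|\xi_j|\ge(\sqrt r+x-o(1))\sqrt{2\ln d}$, so $j$ is listed.

All but at most $2K$ indices $i$ satisfy both $i\notin\mathcal S$ and $\Omega_{ij}=0$. For such $i$, condition further on any value of $\zeta_j$ allowed by $\mathcal G_j$. Then $\xi_i$ is Gaussian with mean $o(\sqrt{\ln d})$ and variance at most $1+o(1)$. Hence (V2) holds with $p_0=d^{-\alpha_0+o(1)}$.

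Take $T=\lceil d^\eta\rceil$ and $B=\lceil d^{\gamma-\eta}\rceil$, so that $d/(BT^2)\le d^\alpha$. Since $\alpha_0\le\alpha$ and $K=d^{o(1)}$, condition (7) holds for large $d$ whenever

$$\beta>x^2+(\alpha-\alpha_0)/2 .$$

As $\delta\to0$, the right side tends to $r+(\alpha-4r)/2$ if $4r\le\alpha$, and to $(\sqrt\alpha-\sqrt r)_+^2$ otherwise. In both cases the limit is $\beta^*(r,\alpha)$, so a small enough $\delta$ works. ∎

**Proof of Theorem 1(b).** The graph of nonzero off-diagonal entries of $\Omega$ has maximum degree less than $K$. It therefore has an independent set $\mathcal I$ of size $d'\ge d/K$. Let $J$ be uniform on $\mathcal I$, and set

$$\theta^*=\theta_0\,\Omega_J/\sqrt{\Omega_{JJ}},\qquad\theta_0=\sigma\sqrt{2r(\ln d)/n}.$$

This vector is $K$-sparse and $J\in\mathcal S_r$. If $\Sigma$ is diagonal, then $\mathcal S_r=\mathcal S=\{J\}$. Success implies $J\in\hat{\mathcal S}$ and $|\hat{\mathcal S}|\le K$.

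Let $(\mathbf X^m,Y^m)$ be all $n$ samples of machine $m$, and put $Z_i^m=\mathbf X^m\Omega_i/\sqrt{\Omega_{ii}}$ for $i\in\mathcal I$. Since $\Omega\Sigma\Omega=\Omega$, these are independent $N(0,I_n)$ vectors. The response $Y^m$ is $\theta_0Z_J^m$ plus independent noise. The conditional law of $\mathbf X^m$ given $Y^m$ and the $Z_i^m$ does not depend on $J$, so we may assume the machine observes only these.

The vectors $\tilde Y^m=Y^m/\sqrt{\sigma^2+\theta_0^2}$ are standard Gaussian and independent of $J$. As $\ln M=o(n)$, we have $\max_m\|\tilde Y^m\|^2\le(1+o(1))n$ with probability $1-o(1)$. Condition on such values. We obtain a planted coordinate model in dimension $d'$, with

$$P_0=N(0,I_n),\qquad P_1^m=N\big(\rho\tilde Y^m,(1-\rho^2)I_n\big),\qquad\rho^2=\frac{\theta_0^2}{\sigma^2+\theta_0^2}.$$

For fixed $s>1$, a Gaussian integral gives

$$\mathbb E_{P_0}f_m^s=(1-\rho^2)^{-n(s-1)/2}\big(1+(s-1)\rho^2\big)^{-n/2}\exp\Big(\frac{s(s-1)\rho^2\|\tilde Y^m\|^2}{2(1+(s-1)\rho^2)}\Big).$$

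Here $n\rho^2\le2r\ln d$ and $\rho\to0$. The first two factors multiply to $e^{O(n\rho^4)}=d^{o(1)}$, and so

$$\|f_m\|_{L^s(P_0)}\le d^{(s-1)r+o(1)}. \tag{12}$$

By Hölder's inequality, $P_1^m(E)\le\|f_m\|_sP_0(E)^{1-1/s}$. If $s\le2$, then $t^{1-1/s}\le\sqrt{1+t}$ for all $t\ge0$, and hence $\Lambda\le\max_m\|f_m\|_sD^{-(1-1/s)}$. With $D=d'/(Rq)=d^{\alpha+o(1)}$, this gives

$$M\Lambda\le d^{\,\beta+(s-1)r-\alpha(1-1/s)+o(1)}.$$

Since $0<\beta<\beta^*$, we have $r<\alpha$. Take $s=\min\{2,\sqrt{\alpha/r}\}$. The exponent becomes $\beta-\beta^*(r,\alpha)+o(1)$, which is negative and bounded away from zero. Also $K/d'\to0$. By Theorem 3, the success probability averaged over $J$ tends to zero. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1(a) with $\gamma=\eta=0$. Conversely, a scheme that receives at most $Q$ qubits calls at most $Q$ distinct machines. The data sets are i.i.d., so machine $k$ can play the role of the $k$-th distinct machine called. At the first call, the center sends it that machine's identity and part of the shared state. This yields a $(Q,1,1)$-scheme with the same success probability, and Theorem 1(b) applies. ∎

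**Proof of Corollary 2.** Part (b) is Theorem 3 with $K=1$. For part (a), choose $E$ that attains at least half of the supremum in (8). Let $\mathcal L^m=\{i:Z_i^m\in E\}$, and let $\mathcal A^m$ contain the indices at which the test decides for $P_1$. Apply Theorem 2 with $K=1$, $p_0=P_0(E)$, $p_1=P_1(E)$, $T=R$ and $B=\lceil q/R\rceil$. Condition (7) holds because $Mp_1\ge80\ln d\,\sqrt{1+dp_0/(Rq)}$. ∎

**Proof of Proposition 1.** Make the reductions in the proofs of Theorems 1(b) and 3, and fix all coins. Let $\Pi$ be the sequence of replies. Let $\pi_0,\pi_j$ be its laws under $\Pr_0,\Pr_j$, and $\pi_{m,j}$ its law when only $z_j^m$ is set to one. Jayram's inequality (Jayram, 2009; Braverman et al., 2016, Section 3) states that for any classical protocol with independent inputs,

$$h^2(\pi_0,\pi_j)\le C\sum_mh^2(\pi_0,\pi_{m,j}),$$

with an absolute constant $C$. Under the null, $h^2(\pi_0,\pi_{m,j})\le\mathrm{KL}(\pi_{m,j}\|\pi_0)\le\mathrm I(z_j^m;\Pi)/p_m$. Moreover,

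$$\sum_j\mathrm I(z_j^m;\Pi)\le\mathrm I\big(z^m;\Pi\mid(z^{m'})_{m'\ne m}\big)\le\mathbb E_0q_m,$$

because given the other inputs, the replies of machine $m$ form a prefix-free code for $\Pi$.

Repeat Step 3 of the proof of Theorem 3 with $v_m=q/(d'p_m)$, aborting only if $\sum_mv_mq_m$ would exceed $\kappa q$. The average of $h^2(\pi_0,\pi_j)$ is then at most $C\kappa$. Since $p_m(u)\le\|f_m\|_s^su^{-s}$,

$$\mathbb E\min(1,v_m)=\int_0^\infty\min\{p_m(u),q/d'\}\,du\le\frac s{s-1}\|f_m\|_s\,(q/d')^{1-1/s}.$$

Take $s=\sqrt{(1-\gamma)/r}>1$ and $\kappa=1/\ln d$. By (11) and (12), the null probability of aborting is at most $d^{\,\beta-(\sqrt{1-\gamma}-\sqrt r)^2+o(1)}$, which tends to zero. So does the success probability. ∎

## Appendix C. Proofs of Auxiliary Lemmas

**Proof of Lemma 1.** Take Schmidt decompositions

$$\phi=\sum_a\sqrt{x_a}\,u_a\otimes e_a,\qquad\psi=\sum_b\sqrt{y_b}\,u'_b\otimes e'_b,$$

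with $x_a,y_b>0$. Put $g_{ab}=\langle e'_b,e_a\rangle$. The range condition gives $\sum_b|g_{ab}|^2=1$. For an operator $F$ on $\mathsf A$, write $F_{ab}=\langle u_a,Fu'_b\rangle$. Expanding the squares,

$$\mathcal E_\lambda(F)\ge\|\phi\|^2+\lambda\|\psi\|^2+\sum_{a,b}\Big[(y_b+\lambda x_a)|F_{ab}|^2-2(1+\lambda)\sqrt{x_ay_b}\operatorname{Re}\big(F_{ab}\overline{g_{ab}}\big)\Big],$$

with equality when $F=\sum_{a,b}F_{ab}\,u_a(u'_b)^*$. A minimizer is therefore

$$F_\lambda^\circ=\sum_{a,b}\frac{(1+\lambda)\sqrt{x_ay_b}}{y_b+\lambda x_a}\,g_{ab}\,u_a(u'_b)^* .$$

*Energy.* The minimum value is

$$\lambda\big(\|\psi\|^2-\|\phi\|^2\big)+(1+\lambda)^2\sum_{a,b}x_a|g_{ab}|^2\Big[\frac1{1+\lambda}-\frac1{1+\lambda x_a/y_b}\Big].$$

Since $\int_0^\infty\big[\frac1{1+\lambda}-\frac1{1+\lambda t}\big]\frac{d\lambda}\lambda=\ln t$, integration gives

$$\mathcal E(\mathbf F^\circ)=\|\psi\|^2-\|\phi\|^2+\sum_{a,b}x_a|g_{ab}|^2\ln\frac{x_a}{y_b}=\mathrm{KL}(\phi_{\mathsf B}\|\psi_{\mathsf B}).$$

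*Norm.* Substitute $\lambda=t^2$ and use $\int_0^\infty\frac{t^2\,dt}{(t^2+c^2)(1+t^2)^2}=\frac\pi{4(1+c)^2}$ with $c=\sqrt{y_b/x_a}$. This gives

$$\bar F^\circ_{ab}=\frac{4\sqrt{x_ay_b}}{(\sqrt{x_a}+\sqrt{y_b})^2}\,g_{ab}=\big\langle e'_b\otimes k_{y_b},\ e_a\otimes k_{x_a}\big\rangle,$$

where $k_x(t)=2\sqrt{xt}\,e^{-t\sqrt x}$ is a unit vector in $L^2(0,\infty)$. A matrix of inner products between two orthonormal systems has norm at most one. Hence $\|\bar F^\circ\|\le1$.

*Stability.* The map $F\mapsto(F\psi,\sqrt\lambda F^*\phi)$ is linear over the reals, and $\mathcal E_\lambda(F)$ is the squared distance from its value to $(\phi,\sqrt\lambda\psi)$. By Pythagoras' theorem,

$$\|(F_\lambda-F_\lambda^\circ)\psi\|^2\le\mathcal E_\lambda(F_\lambda)-\mathcal E_\lambda(F_\lambda^\circ).$$

The triangle and Cauchy–Schwarz inequalities now give (9), with the constant

$$\frac{64}{\pi^2}\int_0^\infty\frac{\lambda^2}{(1+\lambda)^4}\,d\lambda=\frac{64}{3\pi^2}<\frac94 .\qquad∎$$

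**Proof of Lemma 2.** *Step 1: purification.* Give the center a purification of the shared state, and let every party keep whatever it would discard. The scheme becomes a finite tree. At a measurement node, the center applies an operator $N_o$ for outcome $o$, with $\sum_oN_o^*N_o=I$. At a call node, the machine applies a unitary, controlled by its bits, to its own registers and the register it received.

Represent $z_i^m$ by two qubits in the state $\sqrt{1-p_m}\,|00\rangle+\sqrt{p_m}\,|11\rangle$. The first is the control and stays with the machine. The second, $\mathsf Z_i^m$, is a copy on which the scheme never acts. Let $\psi^\omega$ be the unnormalized vector at node $\omega$, so that $\|\psi^\omega\|^2=\Pr_0(\omega)$.

Fix $j$. Let $\phi_m^\omega$ be the vector obtained when the $j$-th pair of machine $m$ starts in $|11\rangle$. Let $\chi^\omega$ be the vector obtained when the $j$-th pair of every machine does, so that $\|\chi^\omega\|^2=\Pr_j(\omega)$.

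The *side* of machine $m$ consists of the registers it holds and the copies $\mathsf Z_i^m$ with $i\ge j$. Different sides are disjoint. The vector $\sqrt{p_m}\,\phi_m^\omega$ is the component of $\psi^\omega$ with $\mathsf Z_j^m=1$. Hence $p_m(\phi_m^\omega)_{\mathsf Y}\preceq\psi^\omega_{\mathsf Y}$ for any set of registers $\mathsf Y$ that excludes $\mathsf Z_j^m$. This gives the range condition in every use of Lemma 1 below.

*Step 2: the tracked quantities.* At each node we keep, for every $m$, a family $\mathbf F_m$ on the side of machine $m$ with $\|\bar F_m\|\le1$. We track its energy $\mathcal E_m^\omega$ relative to the pair $(\psi^\omega,\phi_m^\omega)$, and the overlap

$$\Psi^\omega=\operatorname{Re}\Big\langle\chi^\omega,\ \prod_m\bar F_m\,\psi^\omega\Big\rangle .$$

At the root, let $\mathbf F_m$ be constant in $\lambda$, equal to a unitary that maps the $j$-th pair of machine $m$ to $|11\rangle$. The averaging weight integrates to one, so $\Psi=1$ and all energies vanish.

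At a measurement node we leave the families unchanged. They commute with the $N_o$. So the overlap and each energy equal the sum of their values over the children.

*Step 3: a call.* At a call to machine $m$, first conjugate $\mathbf F_m$ by the machine's unitary. After the unitary, the overlap and all energies are as before. Write the side of $m$ as $\mathsf{AC}$, where $\mathsf C$ is the reply. Its complement is $\mathsf B\mathsf Z^m_{<j}$, where $\mathsf B$ does not depend on $j$.

Let $\mathbf F^+$ and $\mathbf F'$ be the optimal families on $\mathsf{AC}$ and on $\mathsf A$, respectively. We replace $\mathbf F_m$ by $\mathbf F'$, which acts on the side of $m$ once the reply has left. Define

$$\mathrm{loss}_j(\omega)=\mathcal E(\mathbf F_m)-\mathcal E(\mathbf F^+),\qquad\mathrm{gain}_j(\omega)=\mathcal E(\mathbf F')-\mathcal E(\mathbf F^+).$$

Both $\mathbf F_m$ and $\mathbf F'$ are families on $\mathsf{AC}$, so (9) applies to each, and both differences are nonnegative. The other $\bar F_{m'}$ are contractions that commute with operators on $\mathsf{AC}$. The replacement therefore changes the overlap by at most

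$$\tfrac32\,\|\chi^\omega\|\Big(\sqrt{\mathrm{loss}_j(\omega)}+\sqrt{\mathrm{gain}_j(\omega)}\Big). \tag{13}$$

It changes $\mathcal E_m$ by $\mathrm{gain}_j(\omega)-\mathrm{loss}_j(\omega)$, and leaves the other energies unchanged.

*Step 4: summing over the tree.* Let $\mathcal N_m$ be the set of call nodes of machine $m$, and let $\Gamma_{m,j}=\sum_{\omega\in\mathcal N_m}\mathrm{gain}_j(\omega)$. The energy is zero at the root and nonnegative at the leaves, so $\sum_{\omega\in\mathcal N_m}\mathrm{loss}_j(\omega)\le\Gamma_{m,j}$. Also $\sum_{\omega\in\mathcal N_m}\|\chi^\omega\|^2=\mathbb E_jR_m$.

The overlap is one at the root. Its sum over the leaves is at most $\sum_\omega\|\chi^\omega\|\|\psi^\omega\|=1-h^2(\pi_0,\pi_j)$. Summing (13) and applying Cauchy–Schwarz,

$$h^2(\pi_0,\pi_j)\le3\sum_m\sqrt{\mathbb E_j[R_m]\;\Gamma_{m,j}}. \tag{14}$$

*Step 5: summing over $j$.* Fix $\omega\in\mathcal N_m$ with $\psi^\omega\ne0$, since other nodes have zero gain. Let $\varrho$ be the normalized null state after the machine's unitary. It does not depend on $j$.

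Let $s_z$ be the probability under $\varrho$ that $\mathsf Z_j^m=z$, and let $\varrho^z$ be the conditional state. Let $\Delta_z$ be $\mathrm{KL}(\varrho^z\|\varrho)$ on $\mathsf{CB}\mathsf Z_{<j}^m$ minus the same quantity on $\mathsf B\mathsf Z^m_{<j}$, with $\Delta_z=0$ if $s_z=0$. By (Q1), $\Delta_0\ge0$.

We have $\phi_m^\omega(\phi_m^\omega)^*=\Pr_0(\omega)\,s_1\varrho^1/p_m$. By Lemma 1 the gain is a difference of two relative entropies, in which the normalization terms cancel. Thus

$$\mathrm{gain}_j(\omega)=\frac{\Pr_0(\omega)}{p_m}\,s_1\Delta_1\le\frac{\Pr_0(\omega)}{p_m}\,(s_0\Delta_0+s_1\Delta_1)=\frac{\Pr_0(\omega)}{p_m}\,\mathrm I(\mathsf Z_j^m;\mathsf C\mid\mathsf B\mathsf Z_{<j}^m).$$

The last equality is (Q2). It applies because the control qubit lies in $\mathsf A$, and discarding it makes $\mathsf Z_j^m$ classical.

By (Q3), these mutual informations sum over $j$ to at most $2\ln\dim\mathsf C$. Summing over $\omega\in\mathcal N_m$ gives

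$$\sum_j\Gamma_{m,j}\le2\ln2\cdot\mathbb E_0[q_m]/p_m .$$

Average (14) over $j$ and apply Cauchy–Schwarz once more. The lemma follows because $3\sqrt{2\ln2}<4$. ∎

**Proof of Lemma 3.** Let $w_t'=Ow_t=w_t-2a|j\rangle$ and $W'_t=I-2w'_t(w'_t)^\top$. Then $G_t=W'_tW_t$ and $\langle w_t,w_t'\rangle=1-2a^2$. Hence

$$\|G_t-I\|=\|W_t'-W_t\|=2\sqrt{1-(1-2a^2)^2}\le4a .$$

Since $W_t|0\rangle=|0\rangle-\sqrt2\,w_t$ and $W_t'|j\rangle=|j\rangle+2aw_t'$, we have

$$\langle j|G_t|0\rangle=-2\sqrt2\,a(1-2a^2)\quad\text{for every }t.$$

Put $A=Na$ and expand the product of the factors $I+(G_t-I)$. As $a\le1/8$, the first-order terms contribute at least $2.7A$ in absolute value to $\langle j|G_N\cdots G_1|0\rangle$. The higher-order terms have total norm at most $e^{4A}-1-4A\le10A^2\le1.25A$. The amplitude is therefore at least $A\ge1/16$ in absolute value. ∎

**Proof of Lemma 4.** By Assumption 3, $n_1=o(n)$ and $\varepsilon^2=o(\sqrt{\ln d/n})$. In particular $\varepsilon\to0$. Condition on pilot samples that satisfy (4), and put

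$$u=\theta^*-\tilde\theta,\qquad v=\sigma^2+u^\top\Sigma u,\qquad e=Y-\mathbf X\tilde\theta\sim N(0,vI_{n_2}).$$

Regressing each row of $\mathbf X$ on the corresponding entry of $e$ gives

$$\mathbf X^\top e=\frac{\|e\|^2}v\,\Sigma u+\|e\|\,g,\qquad g\sim N(0,\Sigma'),\quad\Sigma'=\Sigma-\frac{\Sigma uu^\top\Sigma}v,$$

with $g$ independent of $e$.

Let $t=\|e\|^2/(n_2v)$, and let $\mathcal G$ be the event that (4) holds and $|t-1|\le5/\sqrt{n_2}$. By Chebyshev's inequality, $\Pr(\mathcal G)\ge0.8$. Given $e$, the bracket in (5) is Gaussian with mean

$$\theta_i^*+(t-1)u_i+t\,(\hat\Omega_i-\Omega_i)^\top\Sigma u .$$

On $\mathcal G$, the last two terms are $O(\sigma\varepsilon/\sqrt n+\sigma\varepsilon^2)=o(\sigma\sqrt{\ln d/n})$. Since $n_2/n\to1$ and $\hat\Omega_{ii}/\Omega_{ii}\to1$, the formula for the mean follows. Finally,

$$\operatorname{Cov}(\xi_i,\xi_k)=\frac{tv}{\sigma^2}\cdot\frac{\hat\Omega_i^\top\Sigma'\hat\Omega_k}{(\hat\Omega_{ii}\hat\Omega_{kk})^{1/2}} .$$

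On $\mathcal G$ we have $tv/\sigma^2\to1$ and $\|\Sigma'-\Sigma\|=O(\varepsilon^2)$. Together with (4) and $\Omega_i^\top\Sigma\Omega_k=\Omega_{ik}$, this gives the formula for the covariance. ∎
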